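\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ainf}{\|\alpha_0\|_{\infty,\tau}}

\title{An elementary proof of the oracle inequality for the adaptive kernel estimator of the baseline function in the high-dimensional Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of \citet{GLT} for the smoothed Breslow estimator, with a Lasso plug-in and a bandwidth chosen by the Goldenshluger and Lepski method. The proof uses no empirical process theory: the concavity of the square root reduces the problem to a scalar exponential moment. It removes two of the three conditions on the bandwidth grid and a factor $\log^a(n)$ from the remainder. We also show that the bias in this inequality has to be integrated over the real line. With the bias integrated over the observation window only, the inequality is false.

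\medskip
\noindent\textit{Keywords:} Cox model; Counting processes; Kernel estimation; Bandwidth selection; Oracle inequalities; Concentration in Hilbert spaces
\end{abstract}

\section{Introduction}

In the model of \citet{Cox}, an individual with covariates $Z\in\R^p$ has hazard rate
\[
\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).
\]
When $p$ is large, $\beta_0$ can be estimated by the Lasso, whose error was bounded by \citet{Huang}. The baseline function $\alpha_0$ is then estimated by kernel smoothing, as in \citet{RH}. \citet{GLT} selected the bandwidth by the method of \citet{GL}, following the work of \citet{BCG} on recurrent events. Their main result, Theorem 4.1, bounds the risk by the best compromise between bias and variance, plus a remainder of order $\log^a(n)\log(pn^k)/n$.

Their proof is the only one we know of. It splits the selection criterion into five terms. Two of these are controlled by Talagrand's inequality for a truncated empirical process, together with Burkholder's inequality for the part removed by the truncation. Two others need a bound on the empirical risk set that is uniform in time, and lemmas from a supplement. Talagrand's inequality is also the tool in the short analysis by \citet{LM} of a simplified rule for densities.

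Our objective is to obtain the theorem by elementary means. We show that it follows from one bound, on the distance between each kernel estimator and the corresponding smoothed baseline function. This bound rests on two observations. First, the increments of $\sqrt{\rho^2+\|\cdot\|^2}$ along a random walk are dominated by a linear and a quadratic term. This gives all the concentration we need, without truncating or recentering the process. Secondly, the risk set matters only at the observed jump times, so a deviation bound at a fixed time suffices. Besides basic martingale calculus for counting processes, the only probabilistic result we use without proof is Hoeffding's inequality.

Several ideas are borrowed. The pseudo-estimator and its second moment bound come from \citet{GLT}, and the comparison of two bandwidths from \citet{GL}. We work on one good event, as \citet{LM} do. The use of a smoothed norm goes back at least to \citet{JN}, and related pathwise reductions to scalar martingales appear in \citet{RS} and \citet{CM}. Inequalities of the form of our Lemma \ref{lem:conc} are known, through \citet{Bousquet} or \citet[Proposition 4.6]{Janz}; we prove it directly.

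Section \ref{sec:not} sets the framework and Section \ref{sec:est} recalls the procedure. Section \ref{sec:res} states the oracle inequality and compares it with the original formulation. All proofs are in Section \ref{sec:proofs}.

\section{Notations and preliminaries}\label{sec:not}

\subsection{Framework with counting processes}

The data are $n$ independent and identically distributed triples $(N_i,Y_i,Z_i)$, observed on $[0,\tau]$. Here $N_i$ is a counting process, possibly unbounded, $Y_i$ is a jointly measurable at-risk process, and $Z_i\in\R^p$. We use the filtration generated by the data; see \citet{ABGK} for background.

\begin{assumption}\label{ass:model}
The compensator of $N_i$ is $\Lambda_i(t)=\int_0^t\alpha_0(u)\e^{\beta_0^TZ_i}Y_i(u)\dd u$.
\end{assumption}

We write $M_i=N_i-\Lambda_i$ and
\[
S_n(u,\beta)=\frac1n\sum_{i=1}^n\e^{\beta^TZ_i}Y_i(u),\qquad S(u)=\E[\e^{\beta_0^TZ_1}Y_1(u)].
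\]

\subsection{Notations}

The norms of $\mathbb L^2([0,\tau])$, $\mathbb L^2(\R)$ and $\mathbb L^1(\R)$ are denoted by $\|\cdot\|_2$, $\|\cdot\|_\R$ and $\|\cdot\|_1$, and the $\ell_1$-norm on $\R^p$ by $|\cdot|_1$. We put $\ainf=\sup_{[0,\tau]}\alpha_0$ and extend $\alpha_0$ by zero outside $[0,\tau]$. For $h>0$, let $f_h=f(\cdot/h)/h$. Convolutions are taken on $\R$. For a finite positive measure $\mu$, the inequalities of Young and Minkowski read
\begin{equation}\label{eq:young}
\|f*g\|_\R\le\|f\|_1\|g\|_\R,\qquad \|f*\mu\|_\R\le\|f\|_\R\,\mu(\R).
\end{equation}

\section{Estimation procedure}\label{sec:est}

The procedure is that of \citet{GLT}, and each assumption below is also in force there.

\subsection{Preliminary estimation of $\beta_0$}

Let $\hat\beta$ minimize the $\ell_1$-penalized negative Cox partial log-likelihood over the ball $\{|\beta|_1\le R\}$. Let $s$ be the number of nonzero coordinates of $\beta_0$.

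\begin{assumption}\label{ass:beta}\leavevmode
\begin{enumerate}
\item[(i)] $|\beta_0|_1<\infty$, and the coordinates of $Z_1$ are bounded in absolute value by $B$.
\item[(ii)] For some $k\ge8$ and $c>0$, with probability at least $1-cn^{-k}$,
\begin{equation}\label{eq:lasso}
|\hat\beta-\beta_0|_1\le C(s)\,\varepsilon_n,\qquad\text{where }\varepsilon_n=\sqrt{\log(pn^k)/n}.
\end{equation}
\end{enumerate}
\end{assumption}

\citet[Section 3.1]{GLT} take \eqref{eq:lasso} as given, and use it with $k\ge12$. They quote it from \citet[Proposition 3.2]{GLT2}, which extends \citet[Theorem 3.1]{Huang}. We list it as an assumption because it presupposes a suitable penalty level and an identifiable design: a constant covariate, for instance, could be absorbed into $\alpha_0$. We use nothing about $\hat\beta$ except \eqref{eq:lasso} and $|\hat\beta|_1\le R$.

\subsection{Estimation of $\alpha_0$}

\subsubsection{Kernel estimator}

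Let $K$ be an integrable function with $\int K=1$, and let $\bar Y=n^{-1}\sum_iY_i$. For $h>0$ and $t\in\R$, set
\begin{equation}\label{eq:est}
\hat\alpha_h(t)=\frac1n\sum_{i=1}^n\int_0^\tau K_h(t-u)\frac{\ind_{\{\bar Y(u)>0\}}}{S_n(u,\hat\beta)}\dd N_i(u),
\qquad \alpha_h=K_h*\alpha_0 .
\end{equation}
The bandwidth ranges over a nonempty grid $\Hn$.

\begin{assumption}\label{ass:fun}\leavevmode
\begin{enumerate}
\item[(i)] $Y_i$ takes values in $\{0,1\}$, $S\ge c_S>0$ on $[0,\tau]$, and $\ainf<\infty$.
\item[(ii)] $\|K\|_\R<\infty$.
\item[(iii)] $\operatorname{Card}(\Hn)\le n$, and $nh\ge1$ for every $h\in\Hn$.
\end{enumerate}
\end{assumption}

\subsubsection{Adaptive selection of the bandwidth}

For a constant $\kappa>0$, define
\begin{equation}\label{eq:V}
V(h)=\kappa\sigma^2\frac{\|K\|_\R^2}{nh},\qquad
\sigma^2=\frac{\ainf\tau}{c_S^2}\Big(\ainf\E[\e^{2\beta_0^TZ_1}]\tau+\E[\e^{\beta_0^TZ_1}]\Big).
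\end{equation}
The twice smoothed estimator $\hat\alpha_{h,h'}=K_{h'}*\hat\alpha_h$ is symmetric in $(h,h')$, because convolution on $\R$ is commutative. The bandwidth $\hat h$ is selected by
\begin{equation}\label{eq:rule}
A(h)=\max_{h'\in\Hn}\big\{\|\hat\alpha_{h,h'}-\hat\alpha_{h'}\|_2^2-V(h')\big\}_+,\qquad
\hat h\in\operatorname*{arg\,min}_{h\in\Hn}\{A(h)+V(h)\}.
\end{equation}

\section{Non-asymptotic bounds for the kernel estimator}\label{sec:res}

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:model}, \ref{ass:beta} and \ref{ass:fun} hold, and let $\kappa\ge18$. For $n\ge n_0$,
\begin{equation}\label{eq:main}
\E\|\hat\alpha_{\hat h}-\alpha_0\|_2^2\le45\|K\|_1^2\min_{h\in\Hn}\Big\{\|\alpha_h-\alpha_0\|_\R^2+V(h)\Big\}+C'(s)\frac{\log(pn^k)}n .
\end{equation}
The constants $n_0$ and $C'(s)$ depend only on $\tau$, $B$, $|\beta_0|_1$, $R$, $\ainf$, $c_S$, $\|K\|_1$, $\|K\|_\R$, $c$ and $C(s)$. The inequality also holds if $\|\cdot\|_2$ is replaced by $\|\cdot\|_\R$ in both \eqref{eq:rule} and \eqref{eq:main}.
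\end{theorem}

\citet{GLT} assume in addition that $K$ is bounded and of order one, that $\sum_{h\in\Hn}(nh)^{-1}=O(\log^an)$ for some $a\ge0$, and that $\sum_{h\in\Hn}\e^{-x/h}$ is bounded for each $x>0$. Their remainder is larger by the factor $\log^a(n)$. Their leading constant is called numerical, but like ours it depends on $\|K\|_1$ (see their Proposition 6.4). For nonnegative kernels ours is $45$.

The same proof gives their Theorem 4.2 on bounded processes.

\begin{theorem}\label{th:bounded}
If moreover $N_i(\tau)\le c_\tau$ almost surely, then Theorem \ref{th:main} holds with $\sigma^2=c_\tau\tau\ainf/c_S$ in \eqref{eq:V}, and with constants that also depend on $c_\tau$.
\end{theorem}

One point of the original statement needs a correction. The bias is printed there as $\|\alpha_h-\alpha_0\|_2^2$, an integral over $[0,\tau]$. It comes from Young's inequality, applied to the term called $T_5$. But $\alpha_h-\alpha_0$ does not vanish outside $[0,\tau]$, so that step yields $\|\alpha_h-\alpha_0\|_\R^2$, as in \eqref{eq:main}. No other proof can avoid this.

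\begin{proposition}\label{prop:counter}
There are a model, a kernel and a grid satisfying all the assumptions of \citet{GLT}, with $p=1$, such that for every $\kappa>0$,
\[
\min_{h\in\Hn}\big\{\|\alpha_h-\alpha_0\|_2^2+V(h)\big\}=O(1/n)
\quad\text{and}\quad
\liminf_{n\to\infty}\E\|\hat\alpha_{\hat h}-\alpha_0\|_2^2>0 .
\]
\end{proposition}

In the usual situations the two biases are of the same order; see Remark \ref{rem:bias}.

\section{Proofs}\label{sec:proofs}

We first state a deviation bound and deduce Theorem \ref{th:main} from it. We then prove this bound and the concentration lemma behind it. The last subsection, on Proposition \ref{prop:counter}, is not needed for the theorems.

Constants implied by $\lesssim$, and the meaning of ``$n$ large'', depend only on the quantities listed in Theorem \ref{th:main}. We assume $\ainf>0$, since otherwise all the estimators vanish.

\subsection{Intermediate result: a deviation bound for all bandwidths}

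\begin{proposition}\label{prop:dev}
Under the assumptions of Theorem \ref{th:main}, for $n$ large, there are a deterministic $\delta\lesssim\varepsilon_n$ and an event $\Omega_*$ with $\P(\Omega_*^c)\lesssim n^{-8}$ on which
\begin{equation}\label{eq:dev}
\|\hat\alpha_h-\alpha_h\|_\R\le\sqrt{V(h)/2}+\delta\qquad\text{for all }h\in\Hn .
\end{equation}
\end{proposition}

We shall also use a bound on the number of jumps. Put $b=\e^{B|\beta_0|_1}$. The process $Q=2^{N_1}\e^{-\Lambda_1}$ satisfies $\mathrm dQ=Q_-\dd M_1$. It is thus a nonnegative local martingale, and $\E Q(\tau)\le1$. Since $\Lambda_1(\tau)\le b\tau\ainf$, we get
\begin{equation}\label{eq:tail}
\E[2^{N_1(\tau)}]\le\exp(b\tau\ainf)\lesssim1 .
\end{equation}

\subsection{Proof of the oracle inequality in Theorem \ref{th:main}}

Fix $h\in\Hn$ and put $\ell=\|\hat\alpha_h-\alpha_0\|_\R$. By \eqref{eq:rule} and the symmetry $\hat\alpha_{h,\hat h}=\hat\alpha_{\hat h,h}$,
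\begin{align*}
\|\hat\alpha_{\hat h}-\alpha_0\|_2^2
&\le3\|\hat\alpha_{\hat h}-\hat\alpha_{h,\hat h}\|_2^2+3\|\hat\alpha_{\hat h,h}-\hat\alpha_h\|_2^2+3\ell^2\\
&\le3\big(A(h)+V(\hat h)\big)+3\big(A(\hat h)+V(h)\big)+3\ell^2
\le6A(h)+6V(h)+3\ell^2 .
\end{align*}
For every $h'\in\Hn$ we have the identity
\[
\hat\alpha_{h,h'}-\hat\alpha_{h'}=K_{h'}*(\hat\alpha_h-\alpha_0)-(\hat\alpha_{h'}-\alpha_{h'}).
\]
On $\Omega_*$, its norm is at most $\|K\|_1\ell+\delta+\sqrt{V(h')/2}$, by \eqref{eq:young} and \eqref{eq:dev}. As $\|K\|_1\ge1$, this gives $A(h)\le2\|K\|_1^2(\ell+\delta)^2$. Also $\ell\le\|\alpha_h-\alpha_0\|_\R+\sqrt{V(h)/2}+\delta$. Hence, on $\Omega_*$,
\begin{equation}\label{eq:good}
\|\hat\alpha_{\hat h}-\alpha_0\|_2^2\le15\|K\|_1^2(\ell+\delta)^2+6V(h)
\le45\|K\|_1^2\big(\|\alpha_h-\alpha_0\|_\R^2+V(h)+4\delta^2\big).
\end{equation}

A crude bound is enough on $\Omega_*^c$. If $\bar Y(u)>0$, then $nS_n(u,\hat\beta)\ge\e^{-BR}$. So \eqref{eq:young} and $n\hat h\ge1$ give
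\[
\|\hat\alpha_{\hat h}\|_\R\le\e^{BR}\|K\|_\R\sqrt n\sum_{i=1}^nN_i(\tau).
\]
By \eqref{eq:tail}, $\E\|\hat\alpha_{\hat h}-\alpha_0\|_\R^4\lesssim n^6$. The Cauchy--Schwarz inequality then yields
\[
\E\big[\|\hat\alpha_{\hat h}-\alpha_0\|_2^2\ind_{\Omega_*^c}\big]\lesssim n^3\cdot n^{-4}=1/n .
\]
Adding this to \eqref{eq:good} and minimizing over $h$ proves \eqref{eq:main}. We only used that $\|\cdot\|_2$ is a seminorm dominated by $\|\cdot\|_\R$, so the last assertion follows as well.\qed

\subsection{Proof of Proposition \ref{prop:dev}}

We need the following lemma, proved in Section \ref{sec:conc}.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_n$ be independent centered random elements of a separable Hilbert space. Suppose that $\E\|X_i\|^2\le H^2$, and that $\E\langle f,X_i\rangle^2\le w^2$ whenever $\|f\|\le1$. Then, for $L>0$ and $x\ge1$,
\[
\P\Big(\Big\|\sum_{i=1}^nX_i\Big\|>2H\sqrt n+3w\sqrt{nx}+3Lx\ \text{ and }\ \max_i\|X_i\|\le L\Big)\le\e^{-x}.
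\]
\end{lemma}

\noindent$\bullet$ \emph{Study of the pseudo-estimator.}
Define random measures on $[0,\tau]$ by $\mu_i(\mathrm du)=\mathrm dN_i(u)/S(u)$ and $\bar\mu=n^{-1}\sum_i\mu_i$. Each $\mu_i$ has mean $\alpha_0(u)\dd u$ and total mass $m_i\le N_i(\tau)/c_S$. For a bounded measurable $g$, the decomposition $N_1=M_1+\Lambda_1$, the martingale isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:second}
\E\Big(\int g\dd\mu_1\Big)^2\le2\E\int_0^\tau\frac{g^2}{S^2}\dd\Lambda_1+2\E\Big(\int_0^\tau\frac gS\dd\Lambda_1\Big)^2\le\frac{2\sigma^2}\tau\|g\|_2^2 .
\end{equation}
In particular $\E m_1^2\le2\sigma^2$.

Fix $h\in\Hn$ and $G\in\{K,|K|\}$, and put $d_h=\|G_h\|_\R=\|K\|_\R/\sqrt h$. We apply Lemma \ref{lem:conc} in $\mathbb L^2(\R)$ to $X_i=G_h*\mu_i-G_h*\alpha_0$, with the following constants.
\begin{itemize}
\item[--] By \eqref{eq:young}, $\E\|X_i\|_\R^2\le d_h^2\E m_i^2$. We take $H=\sqrt2\,\sigma d_h$.
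\item[--] If $\|f\|_\R\le1$, then $\langle f,G_h*\mu_i\rangle=\int g\dd\mu_i$, where $g(u)=\int f(t)G_h(t-u)\dd t$ is bounded and $\|g\|_2\le\|K\|_1$. By \eqref{eq:second}, we can take $w=\sigma\|K\|_1\sqrt{2/\tau}$.
\item[--] On $\Omega_0=\{\max_im_i+\tau\ainf\le n^{1/4}\}$ we have $\max_i\|X_i\|_\R\le L:=n^{1/4}d_h$. This event does not depend on $(h,G)$, and $\P(\Omega_0^c)\lesssim n2^{-c_Sn^{1/4}}\lesssim n^{-8}$ by \eqref{eq:tail}.
\end{itemize}
Take $x=9\log n$. Since $2\sqrt2<3$ and $\sigma^2\ge\tau\ainf/c_S$, we have $2H\sqrt n+3Lx\le3\sigma d_h\sqrt n$ for $n$ large, uniformly in $h$. There are at most $2n$ pairs $(h,G)$. So, on an event $\Omega_1$ with $\P(\Omega_1^c)\le\P(\Omega_0^c)+2n^{-8}$, all of them satisfy
\[
\|G_h*\bar\mu-G_h*\alpha_0\|_\R\le\frac{3\sigma\|K\|_\R}{\sqrt{nh}}+9w\sqrt{\frac{\log n}n}.
\]
For $G=K$ we use $\kappa\ge18$, and for $G=|K|$ we use $nh\ge1$ and \eqref{eq:young}. On $\Omega_1$, for all $h\in\Hn$, we obtain
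\begin{equation}\label{eq:pseudo}
\|K_h*\bar\mu-\alpha_h\|_\R\le\sqrt{V(h)/2}+9w\varepsilon_n,
\qquad\big\||K_h|*\bar\mu\big\|_\R\lesssim1 .
\end{equation}

\medskip
\noindent$\bullet$ \emph{Study of the risk set at the jump times.}
Let $\eta=b/n+3b\sqrt{\log(n)/n}$. Let $\Omega_2$ be the event that $|S_n(u,\beta_0)-S(u)|\le\eta$ at every atom $u$ of $\bar\mu$. The process
\[
D_i(u)=\sum_{j\ne i}\big(\e^{\beta_0^TZ_j}Y_j(u)-S(u)\big)
\]
is independent of $N_i$, and $n|S_n(u,\beta_0)-S(u)|\le b+|D_i(u)|$. For fixed $u$, $D_i(u)$ is a centered sum of fewer than $n$ independent variables with values in $[0,b]$. The inequality of \citet{Hoeffding} therefore gives $\P(|D_i(u)|>t)\le2\exp(-2t^2/(nb^2))$. By independence and Fubini's theorem,
\[
\P(\Omega_2^c)\le\sum_{i=1}^n\E\int_0^\tau\ind_{\{|D_i(u)|>3b\sqrt{n\log n}\}}\dd N_i(u)\le2n^{-17}\E N_1(\tau)\lesssim n^{-8}.
\]

\medskip
\noindent$\bullet$ \emph{Study of the plug-in error.}
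Let $\Omega_*$ be the intersection of $\Omega_1$, $\Omega_2$ and the event \eqref{eq:lasso}, so that $\P(\Omega_*^c)\lesssim n^{-8}$. Take $n$ large enough that $\eta\le c_S/2$, and put $\Delta=B|\hat\beta-\beta_0|_1\le B(R+|\beta_0|_1)$. Comparing the sums term by term shows that
\[
\e^{-\Delta}S_n(u,\beta_0)\le S_n(u,\hat\beta)\le\e^{\Delta}S_n(u,\beta_0).
\]
On $\Omega_*$, at every atom $u$ of $\bar\mu$, we have $S_n(u,\beta_0)\ge c_S/2$. Hence $\bar Y(u)>0$ and
\[
\Big|\frac{S(u)}{S_n(u,\hat\beta)}-1\Big|
\le\e^\Delta\Big|\frac{S(u)}{S_n(u,\beta_0)}-1\Big|+\e^\Delta-1
\le\e^\Delta\Big(\frac{2\eta}{c_S}+\Delta\Big)\lesssim\varepsilon_n .
\]
Since $\hat\alpha_h(t)=\int K_h(t-u)\,S(u)S_n(u,\hat\beta)^{-1}\,\bar\mu(\mathrm du)$ on this event, it follows that
\[
|\hat\alpha_h-K_h*\bar\mu|\lesssim\varepsilon_n\,|K_h|*\bar\mu\qquad\text{pointwise on }\R.
\]
Together with the two bounds in \eqref{eq:pseudo}, this proves \eqref{eq:dev}.\qed

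\begin{proof}[Proof of Theorem \ref{th:bounded}]
If $N_1(\tau)\le c_\tau$, the Cauchy--Schwarz inequality gives
\[
\E\Big(\int g\dd\mu_1\Big)^2\le c_\tau\E\int_0^\tau\frac{g^2}{S^2}\dd N_1\le\frac{c_\tau\ainf}{c_S}\|g\|_2^2 .
\]
So \eqref{eq:second} holds with the new $\sigma^2$. Elsewhere we only needed $\sigma$ to be bounded above and below by positive constants.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}\label{sec:conc}

Put $\rho=H\sqrt n+L$ and $\lambda=(2L+w\sqrt{n/x})^{-1}$. Let $U_i=X_1+\dots+X_i$, $U_0=0$, and $r_i=\sqrt{\rho^2+\|U_i\|^2}$. By the concavity of the square root, $r_i-r_{i-1}\le(r_i^2-r_{i-1}^2)/(2r_{i-1})$. Since $r_{i-1}\ge\rho$, this gives
\[
\lambda(r_i-r_{i-1})\le y_i+z_i,\qquad
y_i=\lambda\Big\langle\frac{U_{i-1}}{r_{i-1}},X_i\Big\rangle,\qquad
z_i=\frac{\lambda\|X_i\|^2}{2\rho}.
\]
The vector $U_{i-1}/r_{i-1}$ has norm at most $1$ and is independent of $X_i$. If $\|X_i\|\le L$, then $|y_i|\le1/2$ and $0\le z_i\le1/2$. As $\e^v\le1+v+v^2$ for $|v|\le1$, we obtain
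\[
\e^{\lambda(r_i-r_{i-1})}\ind_{\{\|X_i\|\le L\}}\le1+y_i+2y_i^2+2z_i .
\]
This also holds when $\|X_i\|>L$, because the right-hand side is always positive. Given $X_1,\dots,X_{i-1}$, the right-hand side has expectation at most $1+\theta$, where $\theta=2\lambda^2w^2+\lambda H^2/\rho$. Successive conditioning yields
\[
\E\big[\e^{\lambda(r_n-\rho)}\ind_{\{\max_i\|X_i\|\le L\}}\big]\le\e^{n\theta}.
\]
By Markov's inequality, outside an event of probability at most $\e^{-x}$, the condition $\max_i\|X_i\|\le L$ implies
\[
\|U_n\|\le r_n\le\rho+\frac{nH^2}\rho+2n\lambda w^2+\frac x\lambda\le2H\sqrt n+L+3w\sqrt{nx}+2Lx .
\]
Since $x\ge1$, the lemma follows.\qed

\subsection{Proof of Proposition \ref{prop:counter}}

Take $\tau=1$, $Y_i\equiv1$, $Z_i=0$ and $\beta_0=0$, and let the $N_i$ be Poisson processes of rate one. Then $\alpha_0=\ind_{[0,1]}$ and $\hat\beta=0$. Define $K$ by
\[
K_{1/2}(t)=\ind_{\{|t|\le1\}}-\tfrac12\ind_{\{1<|t|\le2\}}.
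\]
This kernel is even, bounded, supported in $[-4,4]$, and has integral one. The function $\alpha_{1/2}$ is continuous and affine between consecutive integers. Its values at $-2,-1,0,1,2$ are $0,-\frac12,1,1,-\frac12$. Thus $\alpha_{1/2}=\alpha_0$ on $[0,1]$, which gives the first claim for any grid containing $1/2$.

On the other hand,
\[
K_{1/2}*\alpha_{1/2}(0)=\tfrac18+\tfrac14+1-\tfrac18=\tfrac54\ne\alpha_{1/2}(0).
\]
By continuity, $\gamma:=\|K_{1/2}*(\alpha_{1/2}-\alpha_0)\|_2^2$ is positive. Since $\alpha_h\to\alpha_0$ in $\mathbb L^2(\R)$ as $h\to0$, we can fix $h_1<1/4$ with $\|K\|_1^2\|\alpha_{h_1}-\alpha_0\|_\R^2<\gamma$. Let $\Hn=\{h_1,1/2\}$, which meets all the grid conditions for $n\ge1/h_1$.

By Proposition \ref{prop:dev}, $\hat\alpha_h\to\alpha_h$ in $\mathbb L^2(\R)$ in probability, for both bandwidths. So, for any $\kappa>0$,
\[
A(h)+V(h)\longrightarrow\max_{h'\in\{h_1,1/2\}}\|K_{h'}*(\alpha_h-\alpha_0)\|_2^2\qquad\text{in probability}.
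\]
The limit is at least $\gamma$ for $h=1/2$, and less than $\gamma$ for $h=h_1$. Therefore $\P(\hat h=h_1)\to1$, and Fatou's lemma gives
\[
\liminf_{n\to\infty}\E\|\hat\alpha_{\hat h}-\alpha_0\|_2^2\ge\|\alpha_{h_1}-\alpha_0\|_2^2 .
\]
The right-hand side is positive, because $\alpha_{h_1}$ is continuous and $\alpha_{h_1}(0)=1/2$.\qed

\begin{remark}\label{rem:bias}\upshape
Suppose that $K$ is even with $\int|tK(t)|\dd t<\infty$, and that $\alpha_0$ is continuous on $[0,\tau]$ with $\alpha_0(0)+\alpha_0(\tau)>0$. Put $T(t)=\int_t^\infty K$. For $t>0$, as $h\to0$, we have $(\alpha_h-\alpha_0)(\pm ht)\to\mp\alpha_0(0)T(t)$, and similarly at $\tau$. By dominated convergence, the squared bias outside $[0,\tau]$ is equivalent to $h(\alpha_0(0)^2+\alpha_0(\tau)^2)\int_0^\infty T^2$. By Fatou's lemma, the squared bias inside is asymptotically at least as large. Hence $\|\alpha_h-\alpha_0\|_\R^2\le(2+o(1))\|\alpha_h-\alpha_0\|_2^2$ as $h\to0$.
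\end{remark}

\end{document}
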